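\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Bring your friend! At what price?\\[4pt]
\large A short proof of the pricing theorem of Carroni, Pin and Righi}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Carroni, Pin and Righi (2017), a monopolist pays early customers to spread news of her product along a directed network. Valuations are uniform. Their pricing theorem describes every optimum at which some referral takes place: referred consumers pay the monopoly price, the marginal speaker is indifferent, and early customers pay at most the monopoly price, with a discount only if all buyers of the marginal degree speak. I prove this theorem for all degree distributions with finite mean, without taking a derivative. Once the flow of information is held fixed, each price maximizes ordinary monopoly revenue on an interval. I also give a short proof that adding hubs can raise profit and lower welfare, provided that prices are fixed at the monopoly level, out--degrees are bounded, and initial diffusion is close enough to its maximum. This supplement covers only part of their proposition on hubs.
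\end{abstract}

\noindent\textbf{JEL classification}: D42, D83, D85.

\section{Introduction}

A firm that relies on its customers to make a product known can encourage them in several ways. It can raise the referral bonus. It can lower the price paid by newcomers, so that a recommendation is more likely to earn the bonus. It can also lower the price paid by early customers, so that more of them own the product and can recommend it. Each of these choices affects how many people speak, and hence how many compete for the same reward.

\citet{CPR17}, henceforth CPR, solve this problem for uniform valuations and general degree distributions. At an optimum with referrals, newcomers pay the monopoly price. So do early customers, except that they may receive a discount when all buyers of the marginal degree already speak. This is their Proposition~1. I regard it as their main theorem, because it solves the model and all their comparative statics build on it.

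The original proof differentiates profit with respect to each price, through the bonus, the congestion term and the diffusion term. One factor in the resulting conditions is identified as the marginal profit from information. Its sign is then determined separately at the continuity points and at the jumps of the degree threshold. That a discount actually occurs is shown numerically.

The proof given here changes prices \emph{while holding the flow of information fixed}. Diffusion and congestion are then constants, and what remains is to maximize $p(1-p)$ on an interval. This gives one formula for the early price, valid at jumps and between them. An example in rational numbers replaces the numerical evidence. The same argument applies to any continuous valuation distribution with single--peaked revenue.

I also revisit CPR's Proposition~7, in which hubs make a denser network better for the seller and worse for society. With prices fixed at the monopoly level and bounded out--degrees, I obtain its conclusion under a condition saying that initial diffusion is nearly maximal. Their hypothesis implies mine when only buyers of the highest degree speak, and when all buyers speak. I do not prove their Proposition~7 in general, and I explain why its original proof is incomplete.

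Section~\ref{literature} reviews earlier work. Section~\ref{model} presents the model and the pricing theorem, Section~\ref{virtual} treats hubs, and Section~\ref{conclusion} concludes. Proofs are in the appendices.

\section{Related literature}\label{literature}

The choice between price cuts and referral rewards is studied by \citet{BGL}. In network settings, \citet{LSV} design the reward schedule, and \citet{LJJ} compare rewards with discounts for early adopters. The result most similar to the one proved here is due to \citet{AK}. In a different model, they find that the firm keeps the monopoly price and manages referrals through the fee.

The model and the pricing theorem belong to CPR, as does the first step of my proof, which eliminates the bonus through the indifference of the marginal speaker. They also observe that the newcomers' demand cancels in their first--order condition. The later version of their paper \citep{CPR20} displays profit as revenue minus a communication term once the newcomers' price is set at $1/2$. That version gives all informed consumers the same valuation, so the question of a discount does not arise, and it refers to CPR for the case treated here. My comparison of proofs is therefore with CPR.

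Fixing the behavior to be induced, and then asking for the cheapest way to induce it, is the method of \citet{GH} in contract theory. The contribution here is to apply it to the share of active links in the whole network, which removes the need for marginal analysis. The idea of adding a few very large hubs in Section~\ref{virtual} is again CPR's.

\section{Model}\label{model}

A unit mass of consumers have unit demands. Their valuations are uniform on $[0,1]$ and independent of their other characteristics. A share $\beta\in(0,1)$ has not heard of the product. Links run from informed consumers, whose out--degrees have distribution $f$, to uninformed consumers, whose in--degrees have distribution $g$. Both distributions live on the positive integers and have finite means. The two sides count the same links:
\begin{equation}\label{consistency}
(1-\beta)\mu=\beta\sum_k k\,g(k),\qquad\text{where }\mu=\sum_k k\,f(k).
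\end{equation}

The monopolist charges $p_1\in[0,1]$ to informed consumers and $p_2\in[0,1]$ to those who hear of the product later.\footnote{CPR confine prices to $[0,1/2]$. The proof works on either domain, since the improving prices it finds lie in $[0,1/2]$.} She pays one bonus $b\in[0,p_2]$ for each late sale. An informed buyer can \emph{speak} to all his neighbors at once, at a cost $c>0$. If speakers hold a share $\rho$ of the buyers' links, the share of all links that are active is
\[
L=(1-p_1)\rho .
\]
The share of uninformed consumers reached is
\[
\Gamma(L)=\sum_k g(k)\bigl(1-(1-L)^k\bigr).
\]
Speakers who reach the same person compete for a single bonus. As in CPR, each link is worth $b\,\phi(L,p_2)$ to a speaker, where
\begin{equation}\label{phi}
\phi(L,p_2)=(1-p_2)\psi(L),\qquad
\psi(L)=\sum_k g(k)\,\frac1k\sum_{j=0}^{k-1}(1-L)^j .
\end{equation}
For $L>0$ the inner average equals $\bigl(1-(1-L)^k\bigr)/(kL)$, which is how CPR write it. Both $\Gamma$ and $\psi$ are continuous on $[0,1]$. The first increases strictly from $\Gamma(0)=0$, and the second is positive and nonincreasing.

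In equilibrium, a buyer of degree $k$ speaks if $kb\phi(L,p_2)>c$, is silent if $kb\phi(L,p_2)<c$, and may do either in case of equality. Speakers are thus the best connected buyers. Let $T(k)=\mu^{-1}\sum_{j\ge k}jf(j)$ be the share of links held by consumers of degree at least $k$. For $\rho>0$, the lowest degree among speakers is
\begin{equation}\label{Lambda}
\Lambda(\rho)=\max\{k:T(k)\ge\rho\}.
\end{equation}
Buyers of this degree \emph{play different strategies}, meaning that some of them are silent, exactly when $\rho<T(\Lambda(\rho))$.

Write $R(p)=p(1-p)$. A \emph{solution} is a policy $(p_1^*,p_2^*,b^*)$, together with an equilibrium share $\rho^*$, that maximizes
\begin{equation}\label{profit}
\pi=(1-\beta)R(p_1)+\beta(p_2-b)(1-p_2)\Gamma(L).
\end{equation}
If nobody speaks at a solution, then $p_1^*=1/2$, because $b=0$ keeps everyone silent at any price. In that case $p_2$ and $b$ are never paid and are not determined. The theorem concerns the other case.\footnote{CPR's statement leaves $L^*>0$ implicit. It also writes $\rho^*$ for the first argument of $\phi$, which is $L^*$ in their definition and in their proof.}

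\begin{proposition}[CPR, Proposition 1]\label{prices}
A solution exists. Every solution with $L^*>0$ satisfies
\[
p_1^*\le p_2^*=\frac12,\qquad
b^*=\frac{c}{\underline k^*\,\phi(L^*,p_2^*)},\qquad
\text{where }\underline k^*=\Lambda(\rho^*).
\]
In addition:
\begin{enumerate}[(i)]
\item if buyers of degree $\underline k^*$ play different strategies, then $p_1^*=p_2^*$;
\item otherwise $\rho^*=T(\underline k^*)$, which is a jump point of $\Lambda$ or the endpoint $1$, and there are parameters for which $p_1^*<p_2^*$ at a jump point.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{proof:prices}.
\end{proof}

Speakers care about $b$ and $p_2$ only through the product $b(1-p_2)$. This product is also what the monopolist spends on each person reached, so nothing is gained by distorting $p_2$. As for $p_1$, a discount serves only to supply speakers. While some buyers of the marginal degree are silent, the monopolist can reduce the discount and let them replace the speakers she loses, at the same bonus. The proof expresses this as
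\begin{equation}\label{p1}
p_1^*=\min\left\{\frac12,\;1-\frac{L^*}{T(\underline k^*)}\right\}.
\end{equation}
Appendix~\ref{general} extends the argument to other valuation distributions.

\section{Moving virtual}\label{virtual}

To compare networks, CPR fix both prices at $1/2$, and I do the same in this section. The monopolist then chooses only $\rho$, and $L=\rho/2$. Their measure of welfare, which leaves out communication costs, is
\[
W=\tfrac38\bigl(1-\beta+\beta\,\Gamma(\rho/2)\bigr).
\]
A \emph{denser network} is a pair $(f',g')$ that satisfies \eqref{consistency}, where $f'$ and $g'$ first--order stochastically dominate $f$ and $g$ in the usual sense. Primes always refer to the denser network.

\begin{proposition}\label{hubs}
Fix $p_1=p_2=1/2$. Suppose that the largest out--degree $K$ is finite, and that the monopolist has an optimal choice $\rho^*>0$ with
\begin{equation}\label{hyp}
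1-\frac{\Gamma(\rho^*/2)}{\Gamma(1/2)}<\frac{2c}{K\,\phi(\rho^*/2,1/2)} .
\end{equation}
Then there is a denser network in which her maximal profit is strictly higher, and in which each of her optimal choices gives strictly lower welfare.
\end{proposition}

\begin{proof}
See Appendix~\ref{proof:hubs}.
\end{proof}

The new links leave a small group of informed consumers and enter a small group of uninformed ones. The functions $\Gamma$ and $\psi$ therefore barely move, while the hubs will speak for almost nothing. The monopolist accepts a small loss of diffusion in order to save nearly the whole bonus. CPR instead spread the new links over all uninformed consumers, which requires tracking the changes in both functions.

CPR's Proposition~7 assumes
\begin{equation}\label{CPRhyp}
1-\Gamma(\rho^*/2)<\frac{2c}{\Lambda(\rho^*)\,\phi(\rho^*/2,1/2)} .
\end{equation}
This implies \eqref{hyp} when $\Lambda(\rho^*)=K$, and \eqref{hyp} holds automatically when $\rho^*=1$. I neither prove nor refute their statement when \eqref{CPRhyp} holds and \eqref{hyp} fails. The obstacle is that the first speakers recruited after the hubs have degree $K$, so they may cost less than the old marginal speaker. Appendix~\ref{gap} shows that a step of the original proof fails for this reason.

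\section{Conclusion}\label{conclusion}

The pricing theorem of CPR does not depend on the shape of diffusion or congestion. Its characterization of the optimum uses only that $\Gamma$ and $\psi$ are positive functions of the share of active links, and it remains valid for any other specification with this property. The network determines how much information the seller buys and from whom. Given those choices, her prices solve two textbook monopoly problems, one of them with a price ceiling.

\appendix

\section{The pricing theorem}

\subsection{Proof of Proposition \ref{prices}}\label{proof:prices}

\paragraph{The bonus.} An equilibrium with $L>0$ requires $p_2<1$ and $b\ge c/(\Lambda(\rho)\phi(L,p_2))$, because some buyers of degree $\Lambda(\rho)$ speak. The lowest such bonus does sustain $\rho$: it leaves that degree indifferent, makes higher degrees speak, and keeps lower degrees silent. Since \eqref{profit} is strictly decreasing in $b$ at given prices and $L$, a solution uses this bonus. Substituting it and cancelling $1-p_2$ gives
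\begin{equation}\label{reduced}
\pi=(1-\beta)R(p_1)+\beta\,\Gamma(L)\left[R(p_2)-\frac{c}{\Lambda(\rho)\psi(L)}\right].
\end{equation}
The constraint $b\le p_2$ says that the bracket is nonnegative, so it survives any change that does not lower the bracket.

\paragraph{The prices.} Take a solution with $L^*>0$. In \eqref{reduced}, $p_2$ appears only in $R(p_2)$. Hence $p_2^*=1/2$.

Put $\bar p=1-L^*/T(\underline k^*)$. Since $p_1^*=1-L^*/\rho^*$, we have $p_1^*\le\bar p$, with equality exactly when $\rho^*=T(\underline k^*)$. For any $p_1\in[0,\bar p]$, the choice $\rho=L^*/(1-p_1)$ keeps $L=L^*$. It also satisfies $\rho\le T(\underline k^*)$, so $\Lambda(\rho)\ge\underline k^*$ by \eqref{Lambda}, and the bracket does not fall. Therefore $p_1^*$ maximizes $R$ on $[0,\bar p]$, that is,
\[
p_1^*=\min\{1/2,\bar p\}.
\]
This is \eqref{p1}, and it gives $p_1^*\le p_2^*$. If buyers of degree $\underline k^*$ play different strategies, then $p_1^*<\bar p$, so $p_1^*=1/2$. This proves (i).

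\paragraph{A discount.} For (ii), take $g(1)=1$, $f(1)=2/3$, $f(2)=1/3$, $\beta=4/7$ and $c=1/4$. Then \eqref{consistency} holds, $\Gamma(L)=L$, $\psi=1$, and $\Lambda$ jumps from $2$ to $1$ at $T(2)=1/2$. With $p_2=1/2$, the bracket equals $1/8$ for $0<\rho\le1/2$ and $0$ for $\rho>1/2$. So $\rho^*=1/2$, and profit is $\frac37(1-p_1)(p_1+\frac1{12})$. Its maximizer is $p_1^*=11/24<1/2$.

\paragraph{Existence.} Set $p_2=1/2$ and $1/\Lambda(0)=0$. The function $1/\Lambda$ is nondecreasing and left--continuous, so \eqref{reduced} is upper semicontinuous in $(p_1,\rho)\in[0,1]^2$ and has a maximizer. If $L=0$ there, the same profit is obtained with $b=0$. If $L>0$, the bracket is nonnegative, since otherwise $\rho=0$ would do better. Either way the maximum is feasible. \qed

\subsection{General distribution}\label{general}

Let valuations have a continuous distribution function $H$ on $[0,\infty)$, and replace $1-p$ throughout the model by $Q(p)=1-H(p)$. Suppose that $R(p)=pQ(p)$ has a unique maximizer $p_m$ and increases strictly on $[0,p_m]$. This holds under the usual assumption of an increasing hazard rate.

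The factor $Q(p_2)$ cancels as before, so \eqref{reduced} holds, and a solution with $L^*>0$ has $p_2^*=p_m$. Let $\bar p$ be the largest price with $Q(\bar p)T(\underline k^*)=L^*$. The choice $\rho=L^*/Q(p_1)$ shows again that $p_1^*=\min\{p_m,\bar p\}$, and $\rho^*<T(\underline k^*)$ again forces $p_1^*<\bar p$. The bonus formula, the ranking of prices and part (i) thus hold with $p_m$ in place of $1/2$.

\section{Other formal proofs}

\subsection{Proof of Proposition \ref{hubs}}\label{proof:hubs}

Write $G(\rho)=\Gamma(\rho/2)$ and $u(\rho)=4c/\psi(\rho/2)$. Both are continuous, $G$ is strictly increasing, and $u$ is nondecreasing. By \eqref{reduced}, the monopolist maximizes
\[
V(\rho)=\left(1-\frac{u(\rho)}{\Lambda(\rho)}\right)G(\rho).
\]
A maximizer exists in every network, by the argument in Appendix~\ref{proof:prices}.

We have $G(\rho^*)>V(\rho^*)\ge0$, and \eqref{hyp} reads $G(\rho^*)>(1-u(\rho^*)/K)G(1)$. By continuity, some $s\in(0,\rho^*)$ satisfies
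\begin{equation}\label{s}
G(s)>V(\rho^*)\qquad\text{and}\qquad G(s)>\left(1-\frac{u(s)}K\right)G(1).
\end{equation}
Note that $1-u(s)/K\ge1-u(\rho^*)/\Lambda(\rho^*)\ge0$.

For a large integer $N>K$, put
\[
\eta=\frac{s\mu}{\mu+(1-s)N},\qquad \varepsilon=\frac{1-\beta}{\beta}\,\eta .
\]
Both tend to $0$ as $N\to\infty$. Give $N$ extra links to each member of a share $\eta$ of the informed (the hubs) and of a share $\varepsilon$ of the uninformed, chosen independently of degree. This preserves \eqref{consistency}, so it defines a denser network.

The hubs hold a share $\eta(\mu+N)/(\mu+\eta N)=s$ of the links. Hence $\Lambda'(s)>N$, and $\Lambda'(\rho)\le K$ for $\rho>s$. Only a share $\varepsilon$ of the in--degrees has risen, and the inner average in \eqref{phi} is positive and nonincreasing in $k$. Hence
\[
G\le G'\le G+\varepsilon,\qquad u\le u'\le\frac{u}{1-\varepsilon}.
\]
It follows that $V'(s)\to G(s)$ as $N\to\infty$, while
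\[
V'(\rho)\le\left(1-\frac{u(s)}K\right)\bigl(G(1)+\varepsilon\bigr)\qquad\text{for all }\rho>s .
\]
For large $N$, \eqref{s} shows that $V'(s)$ exceeds both $V(\rho^*)$ and this bound. Maximal profit therefore rises, and every optimal $\rho'$ is at most $s$. Taking $N$ larger if necessary,
\[
G'(\rho')\le G(s)+\varepsilon<G(\rho^*),
\]
so welfare falls. \qed

\subsection{The original hypothesis on hubs}\label{gap}

Step~3 of CPR's proof of their Proposition~7 asserts that, in the denser network, recruiting any speakers beyond the hubs requires a bonus above the old bonus $b^*$. This does not follow from \eqref{CPRhyp}.

Take $g(1)=1$, $f(1)=4/5$, $f(2)=1/5$, $\beta=6/11$ and $c=3/20$. The function $V$ increases on $(0,1/3]$ and on $(1/3,1]$, with $V(1/3)=7/60<1/5=V(1)$. So $\rho^*=1$ and $b^*=2c$, and \eqref{CPRhyp} reads $1/2<3/5$.

Their construction adds hubs holding a share $s\in(0,1)$ of the links, with $\Gamma'(s/2)<1/2$, and leaves the other out--degrees unchanged. By \eqref{phi}, $\psi'\ge1-\Gamma'$. For $\rho$ slightly above $s$ we therefore have $\psi'(\rho/2)>1/2$ and $\Lambda'(\rho)=2$. The required bonus is then $c/\psi'(\rho/2)<2c=b^*$. The example refutes the step but not the proposition, whose conclusion holds here by Proposition~\ref{hubs}.

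\end{document}
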